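# The Sample Complexity of Relaxed Pareto Set Identification with Vectorial Tolerances

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the fixed-confidence identification of an $(\boldsymbol\varepsilon_1,\boldsymbol\varepsilon_2)$-cover of the Pareto set when each objective has its own tolerances. Kone, Kaufmann and Richert obtained a dependence on $\min_d\varepsilon_1^d$ and asked for the correct one. We determine the minimax sample complexity for all tolerances in $[0,1]^D$, up to constants in fixed dimension and up to logarithms in any dimension. An objective on which optimality is required more strictly than coverage contributes through the *geometric mean* of its two tolerances. If optimality is required exactly on one objective, the problem remains solvable, but its cost becomes *quadratic* in the number $K$ of arms. For $\boldsymbol\varepsilon_1=(\varepsilon,0)$ and $\boldsymbol\varepsilon_2=(\varepsilon,\varepsilon)$, the minimax sample complexity is $\Theta(K^2\varepsilon^{-2}\log(1/\delta))$, and the cost of non-adaptive sampling is nearly cubic in $K$. We also show that two batches always attain the optimal exponent of $K$.

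## 1 Introduction

In Pareto Set Identification (PSI), an agent samples $K$ distributions on $\mathbb R^D$ to find those whose mean is not dominated. Near-ties can make the exact problem arbitrarily expensive, so it is usually relaxed. In the $(\varepsilon_1,\varepsilon_2)$-PSI problem of Kone et al. [1], each returned arm must be $\varepsilon_1$-optimal, and each optimal arm must be matched up to $\varepsilon_2$ by a returned arm.

There is often no reason to grant the same slack on every objective. When screening vaccines, one may ask that no returned candidate has a competitor that is more immunogenic by $\varepsilon$ and also safer, *by any amount*. This is the tolerance $\boldsymbol\varepsilon_1=(\varepsilon,0)$. The conclusion of [1] reports that its analysis only gives a dependence on $\min_d\varepsilon_1^d$, which yields no worst-case guarantee in this example. It leaves the correct dependence on $(\boldsymbol\varepsilon_1,\boldsymbol\varepsilon_2)$ open, and also proposes to study batched sampling.

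We settle the first question in the minimax sense. The answer shows that vectorial tolerances make the number of batches matter polynomially.

**Related work.** Auer et al. [2] introduced the gaps used in PSI and an elimination algorithm. Zuluaga et al. [3] studied covers with the same tolerance in both requirements. Ararat and Tekin [4] proved worst-case bounds of order $K/\varepsilon^2$, up to logarithmic and cone-dependent factors, for a scalar tolerance. Asymptotically optimal algorithms are known for exact PSI [5, 6]. Recent work treats multi-arm feedback with a scalar tolerance [7] and minimax bounds over gap-separated instances [8]. To our knowledge, the dependence on $\min_d\varepsilon_1^d$ has not been improved. With a scalar tolerance, uniform sampling is minimax optimal up to logarithms, as it is for top-arm selection [9].

Several of our tools have earlier sources. Keeping one point per maximal cell of a grid is classical in noiseless optimization [10, 11], where covers that are exact in one objective have also been studied [12]. Randomly shifted thresholds are used in replicable estimation [13], and a quadratic cost appears in the replicable testing of many coins [14]. Our problem has no replicability constraint, and its lower bound needs a different construction. Selecting local minima of a random order is an idea used by Luby [15].

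**Outline and contributions.** Section 2 defines an effective tolerance $\rho$, and Section 3 presents our algorithms. Section 4 states three results:

- matching minimax bounds of order $K/\rho^2$;
- a gap-dependent bound in which $\rho$ replaces $\min_d\varepsilon_1^d$;
- the cost of using one or two batches.

Section 5 gives examples. Full proofs are in the appendices.

## 2 Problem Setting

There are $K\ge3$ arms and $D\ge2$ objectives. Arm $i$ has mean $\boldsymbol\mu_i\in\mathbb R^D$ and 1-subgaussian marginals. We write $\le$ and $\prec$ for coordinate-wise weak and strict inequality. To lighten the notation, set
$$\boldsymbol\alpha:=\boldsymbol\varepsilon_1\in[0,1]^D,\qquad \boldsymbol\beta:=\boldsymbol\varepsilon_2\in[0,1]^D,\qquad \mathbf w:=\boldsymbol\alpha+\boldsymbol\beta .$$
Arm $j$ *beats* arm $i$ if $\boldsymbol\mu_i+\boldsymbol\alpha\prec\boldsymbol\mu_j$. Let $\mathcal S^\star_{\boldsymbol\alpha}$ be the set of unbeaten arms. The Pareto set is $\mathcal S^\star:=\mathcal S^\star_{\mathbf 0}$.

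**Definition 1** ([1]). A set $S\subset\mathcal S^\star_{\boldsymbol\alpha}$ is a *cover* if each $a\in\mathcal S^\star\setminus S$ satisfies $\boldsymbol\mu_a\prec\boldsymbol\mu_i+\boldsymbol\beta$ for some $i\in S$.

Fix $\delta\le1/100$. An algorithm is *$\delta$-correct* if, on every instance, it stops after an almost surely finite number $\tau$ of pulls and returns a cover with probability at least $1-\delta$. The minimax sample complexity $T^\star$ is the infimum of $\sup_\nu\mathbb E_\nu[\tau]$ over these algorithms, where $\nu$ ranges over all instances.

Number the objectives so that $\bar\alpha:=\max_d\alpha_d=\alpha_1$. We assume that $\bar\alpha>0$ and that every $w_d>0$. Otherwise $T^\star=\infty$, by Theorem 1 and monotonicity in the tolerances.

**Definition 2.** For each objective, let
$$\lambda_d:=\max\Big(\alpha_d,\frac{w_d}{K}\Big),\qquad \rho_d:=\sqrt{w_d\lambda_d},\qquad L_d:=\frac{w_d}{\lambda_d}\in[1,K].$$
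The *effective tolerance* is $\rho:=\min(\bar\alpha,\min_d\rho_d)$. The *static tolerance* is $\lambda:=\min(\bar\alpha,\min_d\lambda_d)$.

We have $\min_d\alpha_d\le\lambda\le\rho\le\min_dw_d$. When $\beta_d/K\le\alpha_d\le\beta_d$, the quantity $\rho_d$ is of order $\sqrt{\alpha_d\beta_d}$.

For $I\subset[D]$ and $u\ge0$, let $\phi_I(u):=\min_{d\in I}\max(\alpha_d,uw_d)$. Each term of this minimum is at least $uw_d$ and at least $\min(1,Ku)\lambda_d$. Hence
$$\phi_I(u)^2\ge u\min(1,Ku)\,\rho^2. \tag{1}$$

The symbol $\lesssim$ hides universal constants only. To *estimate an arm with accuracy $r$ and risk $\xi$* means to average $\lceil2r^{-2}\log(2D/\xi)\rceil$ fresh samples. With probability at least $1-\xi$, the estimate is *accurate*: the box of $\ell_\infty$-radius $r$ around it contains the mean. Boxes *certify* an inequality if it holds for all mean vectors in those boxes.

## 3 Covering by Random Cuts

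### 3.1 Generic algorithm

The algorithm has a parameter $\eta\le1/8$. Let $\mathbf v:=\eta\mathbf w$ and $r_0:=\frac\eta2\min(\bar\alpha,\min_dw_d)$. Call $P\subset\mathcal S^\star_{\boldsymbol\alpha}$ a *net* if every arm $j$ satisfies $\boldsymbol\mu_j\le\boldsymbol\mu_i+\frac34\mathbf w$ for some $i\in P$.

> **Algorithm 1.**
> 1. *Survey.* Estimate every arm with accuracy $r_0$ and risk $\delta/(3K)$. Call the estimates $\tilde{\boldsymbol\mu}_i$, and rank the arms by increasing $\tilde\mu_i^1$.
> 2. Let $O:=\{i:\ \forall j\ne i,\ \exists d,\ \tilde\mu_j^d\le\tilde\mu_i^d+\alpha_d-2r_0\}$.
> 3. Find a net $P$ and return $O\cup P$.

**Lemma 1.** *Suppose that the survey is accurate. Then no arm is beaten by an arm of lower rank, and $O\cup P$ is a cover for every net $P$.*

Nets are found with a procedure called Cut. Its input is a set $I\subset[D]$, a risk $\xi\le1/8$, and at most $2K$ *items* $(j,\boldsymbol\theta)$, where $j$ is an arm and $\boldsymbol\theta\in\mathbb R^I$. It returns a single shift $s\in[0,1]$ and labels each item with one of the following assertions:
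$$\begin{aligned}
\text{in:}&\quad \mu_j^d\ge\theta^d-sv_d-\eta\alpha_d/2\quad\text{for all }d\in I,\\
\text{out:}&\quad \mu_j^d\le\theta^d-sv_d+\eta\alpha_d/2\quad\text{for some }d\in I.
\end{aligned}$$

Let $L:=\max_{d\in I}L_d$ and $t_1:=\lceil\log_2(16L)\rceil$. A *stage-$t$ estimate* has accuracy $\eta\phi_I(2^{-t})/4$ and risk $\xi\,2^{2t-t_1}/(16K)$. Let $n_t$ be the number of pulls it uses, and set $B:=8K\sum_{t=0}^{t_1}2^{-t}n_t$.

> **One attempt of Cut.** Draw $s$ uniformly in $[0,1]$. For $t=0,\dots,t_1$, take a stage-$t$ estimate for each unlabelled item, and label the item if its box certifies one of the assertions. Abort if the number of pulls would exceed $8B$, or if an item is unlabelled at the end.

Cut makes independent attempts, with $\xi$ replaced by $\xi/2,\xi/4,\dots$, until one does not abort.

**Lemma 2.** *With probability at least $1-\xi$, all labels returned by Cut are true. Up to a universal constant, its expected number of pulls is at most*
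$$\frac{K}{\eta^2\rho_d^2}\log\frac{KD}{L_d\xi}\quad\text{if }I=\{d\},\qquad\qquad \frac{K\log K}{\eta^2\rho^2}\log\frac{KD}{\xi}\quad\text{if }I=[D].$$

### 3.2 Two instantiations

**Grid (small $D$).** Take $\eta=1/8$. For each objective $d$, let $y_j^d$ be an integer nearest to $\tilde\mu_j^d/(4v_d)$. Run Cut with $I=\{d\}$ and risk $\delta/(3D)$ on the $K$ items $(j,4v_dy_j^d)$. Set $z_j^d=y_j^d$ if the label is in, and $z_j^d=y_j^d-1$ otherwise.

Call $\mathbf z_j\in\mathbb Z^D$ the *cell* of $j$. The set $P$ consists of the highest-ranked arm of each cell that is maximal for $\le$ among the occupied cells.

**Orthants (any $D$).** Take $\ell_0:=\lceil3\log K\rceil$ and $\eta=1/(8\ell_0)$. Draw an arc from each arm $a$ to every arm of
$$V(a):=\{j:\tilde{\boldsymbol\mu}_j\ge\tilde{\boldsymbol\mu}_a-4\mathbf v\}.$$

**Lemma 3.** *There is a set $\mathcal C$ of arms, called centres, such that $\sum_{b\in\mathcal C}|V(b)|\le2K$ and every arm has a directed path of length at most $\ell_0$ to $\mathcal C$.*

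Finding $\mathcal C$ takes no samples. Let $\boldsymbol\theta_b:=\tilde{\boldsymbol\mu}_b-\mathbf v/2$. Run Cut once, with $I=[D]$ and risk $\delta/3$, on all items $(j,\boldsymbol\theta_b)$ with $b\in\mathcal C$ and $j\in V(b)\setminus\{b\}$. Label each $(b,\boldsymbol\theta_b)$ in. For each centre $b$, put in $P$ the highest-ranked arm $j$ such that $(j,\boldsymbol\theta_b)$ is labelled in.

**Lemma 4.** *If the survey is accurate and all labels are true, both instantiations produce a net.*

## 4 Theoretical analysis

**Theorem 1.** *Let*
$$H_\delta:=\frac{K}{\bar\alpha^2}\log\frac K\delta+\max_d\frac{K}{\rho_d^2}\log\frac{K}{L_d\delta}.$$
*Then $H_\delta\lesssim T^\star\lesssim D\log(D)\,H_\delta$. Moreover,*
$$\frac K{\rho^2}\log\frac1\delta\ \lesssim\ T^\star\ \lesssim\ \frac K{\rho^2}\log^3(K)\log\frac{KD}\delta .$$

For fixed $D$, this gives the order of $T^\star$, logarithms included, uniformly in $K$, $\delta$ and the $2D$ tolerances.

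To state the gap-dependent version, we recall the gaps of [1, 2]. Let $\mathrm M(i,j):=\max_d(\mu_i^d-\mu_j^d)$ and $\mathrm m(i,j):=-\mathrm M(i,j)$. For $a\notin\mathcal S^\star$, let $\Delta_a:=\max_{j\in\mathcal S^\star}\mathrm m(a,j)$. For $i\in\mathcal S^\star$, let
$$\Delta_i:=\min\Big\{\min_{j\in\mathcal S^\star\setminus\{i\}}\min\big(\mathrm M(i,j),\mathrm M(j,i)\big),\ \min_{j\notin\mathcal S^\star}\big(\mathrm M(j,i)^++\Delta_j\big)\Big\}.$$

**Theorem 2.** *Let $\bar\Delta_a:=\min(1,\max(\Delta_a,\rho))$. There is a $\delta$-correct algorithm such that, on every instance, some event $\mathcal E$ of probability at least $1-\delta$ satisfies*
$$\mathbb E[\tau\mathbf 1_{\mathcal E}]\lesssim\min(D,\log^3K)\sum_a\frac1{\bar\Delta_a^2}\log\Big(\frac{KD}\delta\log\frac e{\bar\Delta_a}\Big).$$

Up to its leading factor, this has the form of the bound in [1], with $\rho$ in place of $\min_d\varepsilon_1^d$.

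No tolerance larger than $\rho$ by more than logarithmic factors can take its place. Indeed, suppose that $\delta\le1/400$ and $\mathbb E[\tau\mathbf 1_{\mathcal E}]\le n$ on all instances. Truncating at $200n$ pulls gives a $1/100$-correct algorithm, so $n\gtrsim K/\rho^2$ by Theorem 1.

Our last result concerns batches. In each batch, the algorithm chooses how often to pull each arm, possibly at random, before seeing any outcome of that batch.

**Theorem 3.**

*(i) Uniform sampling finds a cover with probability at least $1-\delta$ using $O(K\lambda^{-2}\log(KD/\delta))$ pulls. Conversely, if $K\ge16$ and $\delta\le K^{-4}$, every $\delta$-correct one-batch algorithm satisfies*
$$\mathbb E[\tau]\gtrsim\frac{K\log(1/\delta)}{\lambda^2\log^2K}.$$

*(ii) There is a $\delta$-correct two-batch algorithm with $\mathbb E[\tau]\le K^{1+o(1)}\rho^{-2}\log^2(D/\delta)$ on every instance. The $o(1)$ term depends only on $K$.*

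**Sketch of proof of Theorem 1.** Consider a grid on objective $d$ with mesh of order $w_d$. An arm at distance $x$ from the nearest boundary can be assigned a cell, up to an error $\alpha_d$, with about $\max(x,\alpha_d)^{-2}$ pulls. After a random shift, $x$ is uniform, and with constant probability no arm has $x\ll w_d/K$. The average cost per arm is then of order
$$\frac1{w_d}\int_0^{w_d}\frac{dx}{\max(x,\lambda_d)^2}\asymp\frac1{w_d\lambda_d}=\frac1{\rho_d^2}.$$

For the lower bound, take a chain of about $L_d$ arms along which objective $d$ decreases slowly and the other objectives increase. The last arm cannot cover the beginning of the chain, so an earlier arm must be returned. An alternating perturbation of size about $\lambda_d$ decides whether the even or the odd arms are beaten by their successors. Any cover therefore reveals a bit that costs $\lambda_d^{-2}$ pulls to learn. There is room for about $K/L_d$ independent chains, for a total of order $K/\rho_d^2$.

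## 5 Examples

Take $D=2$ and $1\le L\le K$. Entries in the table are in units of $\varepsilon^{-2}$. The last column is tight up to universal constants. The two preceding columns omit logarithms, and the one-batch column uses the conditions of Theorem 3(i).

| $\boldsymbol\varepsilon_1$ | $\boldsymbol\varepsilon_2$ | Bound from $\min_d\varepsilon_1^d$ | One batch | $T^\star$ |
|---|---|---|---|---|
| $(\varepsilon,\varepsilon/L)$ | $(0,0)$ | $KL^2$ | $KL^2$ | $KL^2\log(K/\delta)$ |
| $(\varepsilon,\varepsilon/L)$ | $(\varepsilon,\varepsilon)$ | $KL^2$ | $KL^2$ | $KL\log(K/(L\delta))$ |
| $(\varepsilon,0)$ | $(\varepsilon,\varepsilon)$ | $\infty$ | $K^3$ | $K^2\log(1/\delta)$ |

In two cases the earlier dependence is already optimal. If $\boldsymbol\varepsilon_2=\mathbf 0$, the task is $\boldsymbol\varepsilon_1$-PSI and $\rho=\min_d\varepsilon_1^d$. If $\varepsilon_1$ is scalar, then $\rho=\varepsilon_1$ for every $\boldsymbol\varepsilon_2$.

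**Remark 1.** The third relaxation in [1], $\boldsymbol\varepsilon_1$-PSI-$k$, asks for $k$ unbeaten arms, or for fewer unbeaten arms that include all of $\mathcal S^\star$. Its worst case is governed by $\max_d\varepsilon_1^d$ when $k=1$, and by $\min_d\varepsilon_1^d$ as soon as $k\ge2$. Appendix C.3 gives the short argument.

## 6 Conclusion and perspective

We identified the effective tolerance of Pareto covers with vectorial slacks. It depends on both tolerance vectors and on the number of arms. It can be polynomially larger than the tolerance available to non-adaptive sampling, and a second batch recovers it up to a factor $K^{o(1)}$.

Our lower bounds are worst-case statements. Their instances have means spread over a range of order up to $K\|\mathbf w\|_\infty$, so a much smaller known range could change the rates. We also leave open the exact logarithmic factors when $D$ grows, and whether the $K^{o(1)}$ loss with two batches can be made polylogarithmic.

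## Appendix outline

Appendix A proves correctness. Appendix B proves the upper bounds of Theorem 1, and Theorem 2. Appendix C contains the lower bounds. Appendix D proves the upper bounds of Theorem 3. Appendix E proves the two combinatorial lemmas.

## A Correctness

Throughout this section the survey is accurate. We use $2r_0\le\bar\alpha$, $2r_0\le v_d$ and $4r_0\le w_d/4$.

### A.1 Proof of Lemma 1

If $j$ has lower rank than $i$, then $\mu_j^1\le\mu_i^1+2r_0\le\mu_i^1+\alpha_1$, so $j$ does not beat $i$. The definition of $O$ gives $O\subset\mathcal S^\star_{\boldsymbol\alpha}$.

If $a\notin O$, some arm $j$ satisfies $\boldsymbol\mu_j\succ\boldsymbol\mu_a+\boldsymbol\alpha-\mathbf w/4$. Since $P$ is a net, some $i\in P$ satisfies
$$\boldsymbol\mu_i\ge\boldsymbol\mu_j-\tfrac34\mathbf w\succ\boldsymbol\mu_a+\boldsymbol\alpha-\mathbf w=\boldsymbol\mu_a-\boldsymbol\beta.\qquad\square$$

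### A.2 Proof of Lemma 4

**Grid.** Let $s_d$ be the shift for objective $d$. For every arm $j$,
$$(4z_j^d-s_d)v_d-\frac{\eta\alpha_d}2\ \le\ \mu_j^d\ \le\ (4z_j^d+4-s_d)v_d+\frac{\eta\alpha_d}2. \tag{2}$$
One side is the label. The other follows from $|\mu_j^d-4v_dy_j^d|\le3v_d$.

Let $i\in P$. By maximality, an arm $j$ in another cell has $z_j^d<z_i^d$ for some $d$. Then (2) gives $\mu_j^d\le\mu_i^d+\eta\alpha_d$, so $j$ does not beat $i$. The other arms in the cell of $i$ have lower rank. Thus $i$ is unbeaten.

Every arm $j$ has $\mathbf z_j\le\mathbf z_i$ for some $i\in P$. By (2), $\boldsymbol\mu_j\le\boldsymbol\mu_i+5\mathbf v\le\boldsymbol\mu_i+\frac34\mathbf w$.

**Orthants.** Call $i$ a *representative* of a centre $b$ if

- $\tilde{\boldsymbol\mu}_i\ge\tilde{\boldsymbol\mu}_b-3\mathbf v$, and
- no higher-ranked arm of $V(b)$ beats $i$.

We first show that any choice of one representative per centre is a net. Let $i$ represent $b$. If $j\notin V(b)$, then for some $d$,
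$$\tilde\mu_j^d<\tilde\mu_b^d-4v_d\le\tilde\mu_i^d-v_d,$$
so $\mu_j^d<\mu_i^d$. Together with Lemma 1, this shows that $i$ is unbeaten. If $a$ reaches $b$ in at most $\ell_0$ steps, then $\tilde{\boldsymbol\mu}_a\le\tilde{\boldsymbol\mu}_b+4\ell_0\mathbf v$. Since $\ell_0\ge3$,
$$\boldsymbol\mu_a\le\boldsymbol\mu_i+(4\ell_0+4)\mathbf v\le\boldsymbol\mu_i+\tfrac34\mathbf w .$$

It remains to check that the arm $i$ selected for $b$ is a representative. The label given to $(b,\boldsymbol\theta_b)$ is true because $\boldsymbol\mu_b\ge\boldsymbol\theta_b$. The label of $i$ gives $\boldsymbol\mu_i\ge\boldsymbol\theta_b-\frac32\mathbf v$, hence $\tilde{\boldsymbol\mu}_i\ge\tilde{\boldsymbol\mu}_b-3\mathbf v$. Every higher-ranked $j\in V(b)$ is labelled out, so $\mu_j^d\le\mu_i^d+\eta\alpha_d$ for some $d$. $\square$

## B Sample complexity analysis

### B.1 Proof of Lemma 2

Consider one attempt with risk $\xi$. Draw the samples for every item and stage in advance, independently of $s$. For an item, define
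$$q=q(j,\boldsymbol\theta):=\max_{d\in I}\frac{\theta^d-\mu_j^d}{v_d}. \tag{3}$$

**Step 1: when an item is labelled.** Let $u=|q-s|$. If $q\le s$, each inequality in the assertion "in" holds with slack at least $uv_d+\eta\alpha_d/2$. If $q\ge s$, the assertion "out" holds with this slack on an objective attaining the maximum in (3). In both cases the slack is at least $\eta\phi_I(u)/2$.

An accurate box certifies any inequality whose slack is at least twice its radius. An accurate stage-$t$ estimate therefore labels the item whenever
$$\phi_I(|q-s|)\ge\phi_I(2^{-t}). \tag{4}$$

**Step 2: errors.** Say that an item is *exposed at stage $t$* if $t=0$ or $|q-s|<2^{1-t}$. The expected number of items exposed at stage $t$ is at most $8K2^{-t}$. Let $\mathcal G$ be the event that every exposed item has an accurate estimate at the corresponding stage. Then
$$\mathbb P(\mathcal G^c)\le\sum_{t=0}^{t_1}8K2^{-t}\,\frac{\xi2^{2t-t_1}}{16K}\le\xi .$$
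On $\mathcal G$, induction using (4) shows that only exposed items are sampled. All labels are then true.

**Step 3: aborts.** The estimates of exposed items cost at most $B$ pulls in expectation. Their cost exceeds $8B$ with probability at most $1/8$.

If $L<K$, then $w_d\le L\alpha_d$ for all $d\in I$. Thus $\phi_I(2^{-t_1})=\phi_I(0)$, and (4) holds for every item at stage $t_1$. If $L=K$, the probability that some item has $|q-s|<2^{-t_1}$ is at most $4K2^{-t_1}\le1/4$. In either case, the attempt aborts with probability at most $\xi+1/8+1/4\le1/2$.

**Step 4: cost.** The risks of the successive attempts sum to $\xi$. Attempt number $n$ is made with probability at most $2^{1-n}$ and costs $O(nB)$. The expected cost is therefore $O(B)$, where
$$B\lesssim\frac K{\eta^2}\sum_{t=0}^{t_1}\frac{2^{-t}}{\phi_I(2^{-t})^2}\Big(\log\frac{KD}{L\xi}+t_1-t\Big).$$

If $I=\{d\}$, use $\phi_I(u)\ge uw_d$. The sum is at most a constant times $2^{t_1}w_d^{-2}\log(KD/(L_d\xi))$, and $2^{t_1}w_d^{-2}\le32\rho_d^{-2}$.

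If $I=[D]$, use (1) and $2^{-t}\ge1/(32K)$. Each fraction in the sum is at most $32\rho^{-2}$, and there are $O(\log K)$ terms. $\square$

### B.2 Upper bounds in Theorem 1

Lemmas 1, 2 and 4 show that both instantiations are $\delta$-correct. The survey costs
$$O\Big(K\eta^{-2}\big(\bar\alpha^{-2}+\max_dw_d^{-2}\big)\log(KD/\delta)\Big).$$
Lemma 2 applies conditionally on any outcome of the survey.

The function $x\mapsto x\log(K/(x\delta))$ is increasing on $[1,K]$. Hence $w_d^{-2}\log(K/\delta)\le\rho_d^{-2}\log(K/(L_d\delta))$. With the grid, the survey and each of the $D$ calls to Cut therefore cost $O(\log(D)H_\delta)$.

With orthants, $\eta^{-2}\lesssim\log^2K$, and Lemma 2 gives the second upper bound. $\square$

The algorithms and these upper bounds also apply when $K=2$.

### B.3 Proof of Theorem 2

We precede Algorithm 1 by an elimination step adapted from [2]. Initially all arms are active. For $t=0,\dots,\lceil\log_2(1/\rho)\rceil$, set $r=2^{-t}$ and proceed as follows.

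1. Estimate every active arm with accuracy $r$ and risk $\delta/(4K(t+1)^2)$. Let $\hat{\mathrm m}$ and $\hat{\mathrm M}$ be the empirical margins.
2. Reject each active $a$ such that $\hat{\mathrm m}(a,j)>2r$ for some active $j$. Let $A'$ be the set of remaining active arms.
3. Accept and deactivate each $i\in A'$ such that $\min(\hat{\mathrm M}(i,j),\hat{\mathrm M}(j,i))>2r$ for all $j\in A'\setminus\{i\}$.

Let $A$ be the final active set. Return the accepted arms together with a cover of the sub-instance $A$, computed by Algorithm 1 with risk $\delta/2$. Use the grid if $D\le\log^3K$ and orthants otherwise. If $|A|\le1$, use $A$ itself as the cover.

Let $\mathcal E$ be the event that all elimination estimates are accurate. It has probability at least $1-\delta/2$, and we now assume that it holds.

**Correctness.** No optimal arm is rejected, and no arm is accepted while it dominates another arm of $A'$. Thus every optimal arm that dominates an active arm is itself active.

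Every sub-optimal arm is dominated by an optimal arm, so step 3 accepts only optimal arms. Likewise, an arm of $A$ that is beaten is beaten by an optimal arm, and that arm lies in $A$. Finally, each optimal arm that was not accepted is optimal within $A$. The output is therefore a cover whenever Algorithm 1 succeeds.

**Cost.** An active sub-optimal arm with $\Delta_a>4r$ is rejected. Now let $i$ be an active optimal arm with $\Delta_i>8r$, and let $j\in A'\setminus\{i\}$.

If $j$ is optimal, both $\mathrm M(i,j)$ and $\mathrm M(j,i)$ exceed $8r$.

If $j$ is sub-optimal, then $\Delta_j\le4r$, so $\mathrm M(j,i)>4r$. Take $j^\star\in\mathcal S^\star$ with $\Delta_j=\mathrm m(j,j^\star)$. We have $j^\star\ne i$ because $\mathrm M(j,i)>0$. Hence $\mathrm M(i,j)\ge\mathrm M(i,j^\star)>8r$.

In both cases the empirical margins exceed $2r$, so $i$ is accepted.

It follows that arm $a$ is sampled only in phases with $r\gtrsim\bar\Delta_a$. Summing the geometric costs gives the stated bound for the elimination step. Moreover, every $a\in A$ has $\Delta_a\le8\rho$, and reducing the number of arms cannot decrease $\rho$. The conditional expected cost of Algorithm 1 is thus at most a constant times
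$$\min(D,\log^3K)\,\frac{|A|}{\rho^2}\log\frac{KD}\delta ,$$
where $|A|\rho^{-2}\le64\sum_a\bar\Delta_a^{-2}$. $\square$

## C Lower Bounds

We use a standard direct-sum fact and include its proof.

**Lemma 5.** *Let $\boldsymbol\sigma$ be uniform on $\{-1,1\}^G$. A query to $g\in[G]$ returns an independent $\mathcal N(h\sigma_g,1)$ variable. Any sequential procedure that recovers $\boldsymbol\sigma$ with probability at least $1-\delta$ makes at least $\frac{G}{8h^2}\log\frac G\delta$ queries in expectation.*

*Proof.* We may assume that the number $\tau$ of queries has finite mean. Let $Z_g$ be $2h$ times the sum of the observations of $g$. Wald's identity gives $\mathbb E\sum_g\sigma_gZ_g=2h^2\mathbb E\tau$.

Given the final history, the bits are independent with log-odds $Z_g$. Put $\pi_g:=1/(1+e^{|Z_g|})$. The conditional mean of $\sigma_gZ_g$ is $\psi(\pi_g)$, where
$$\psi(x):=(1-2x)\log\frac{1-x}x$$
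is nonnegative, convex and decreasing on $(0,1/2]$.

The conditional probability of success is at most $\prod_g(1-\pi_g)$. By Markov's inequality, this product is at least $1-2\delta$ with probability at least $1/2$. On that event, $\sum_g\pi_g\le-\log(1-2\delta)\le3\delta$. Jensen's inequality then gives
$$\sum_g\psi(\pi_g)\ge G\psi(3\delta/G)\ge\frac G2\log\frac G\delta .$$
Taking expectations concludes the proof. $\square$

### C.1 Lower bounds in Theorem 1

Each construction has $G$ groups of arms, and group $g$ depends on one bit $\sigma_g$. Translate group $g$ by $gR\,(1,-1,0,\dots,0)$. For a sufficiently large $R$, independent of $\boldsymbol\sigma$, no arm dominates or covers an arm of another group. Place any leftover arms far below all groups.

In both constructions, a pull in group $g$ can be simulated by one query to $\sigma_g$, and every cover determines $\boldsymbol\sigma$. Lemma 5 then bounds the average of $\mathbb E[\tau]$ over $\boldsymbol\sigma$, and hence its maximum.

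**Pairs.** Take $G=\lfloor K/2\rfloor$ pairs, with means $\pm\sigma_g\bar\alpha\mathbf 1$ before translation. The noise is $\zeta\mathbf 1$ with $\zeta\sim\mathcal N(0,1)$. In each pair, the upper arm is optimal and beats the lower arm. A cover thus contains exactly the upper arm of each pair. Lemma 5 with $h=\bar\alpha$ gives $T^\star\gtrsim K\bar\alpha^{-2}\log(K/\delta)$.

**Chains.** Fix an objective $d$, and set
$$\ell:=\max(3,\lfloor L_d\rfloor),\quad G:=\lfloor K/\ell\rfloor,\quad\gamma:=\frac{w_d}{\ell-2},\quad h:=\gamma+\alpha_d,\quad Q:=2\|\mathbf w\|_\infty .$$
The noise is $\mathcal N(\mathbf 0,I_D)$. Before translation, arm $t\in[\ell]$ of group $g$ has mean
$$-t\gamma+(-1)^t\sigma_gh\ \text{ on objective }d,\qquad tQ\ \text{ on every other objective.}$$

Call $t$ *high* if $(-1)^t\sigma_g=1$, and *low* otherwise. Every low arm $t<\ell$ is beaten by $t+1$, since $2h-\gamma>\alpha_d$ and $Q>\bar\alpha$.

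The first high arm has index 1 or 2. It maximizes objective $d$ within its group, so it is optimal. On objective $d$ it exceeds arm $\ell$ by at least $(\ell-2)\gamma\ge\beta_d$, so arm $\ell$ does not cover it. A cover must therefore contain an arm $t<\ell$ of this group. That arm is high, so its parity reveals $\sigma_g$.

Since $L_d/2\le\ell\le3L_d$, we have $h\le7\lambda_d$ and $G\ge K/(6L_d)$. Lemma 5 yields
$$T^\star\gtrsim\frac K{L_d\lambda_d^2}\log\frac K{6L_d\delta}\gtrsim\frac K{\rho_d^2}\log\frac K{L_d\delta}.$$

The two constructions give $T^\star\gtrsim H_\delta\ge K\rho^{-2}\log(1/\delta)$. $\square$

### C.2 Lower bound in Theorem 3(i)

With one batch, the law of the allocation does not depend on the instance. Write $n:=\mathbb E[\tau]$. If $\lambda=\bar\alpha$, the claim follows from Theorem 1. Otherwise, fix $d$ with $\lambda=\lambda_d$.

Use one chain of $K$ arms, with noise $\mathcal N(\mathbf 0,I_D)$. The arm in position $t$ has mean $-2tw_d/K$ on objective $d$ and $tQ$ elsewhere. Assign arm labels to positions uniformly at random. Position 1 is optimal, so every cover contains a position $t\le\lceil K/2\rceil$.

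Call an arm *light* if it is pulled at most $8n/K$ times. With probability at least $3/4$ we have $\tau\le4n$, and then at least half of the arms are light. Let $n_0:=\lceil\log_2(4K)\rceil\le\lfloor K/2\rfloor$. Given such an allocation, $n_0$ specified positions contain no light arm with probability at most $2^{-n_0}\le1/(4K)$.

With probability at least $1/2-\delta\ge1/4$, the output is therefore a cover and every $n_0$ consecutive positions contain a light arm. By averaging, there are a fixed labelling and a position $j$ such that the event
$$E:=\{j\text{ is light, and the output contains a position in }[j-n_0,j-1]\}$$
has probability at least $1/(4K)$.

Raise objective $d$ of arm $j$ by $h:=(2n_0+2)\lambda_d$, and call the new law $\mathbb P'$. Arm $j$ now beats all those positions, so $\mathbb P'(E)\le\delta$. Given that $j$ is pulled $N$ times, the likelihood ratio $d\mathbb P/d\mathbb P'$ has second moment $e^{Nh^2}$ under $\mathbb P'$. The Cauchy–Schwarz inequality gives
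$$\frac1{16K^2}\le\mathbb P(E)^2\le\delta\,e^{8nh^2/K}.$$
Since $16K^2\le\delta^{-3/4}$, we obtain $n\ge K\log(1/\delta)/(32h^2)$. $\square$

### C.3 Proof of Remark 1

Let $k=1$. An $\bar\alpha$-best arm for objective 1 is unbeaten. Conversely, if all objectives are copies of one variable, an unbeaten arm is $\bar\alpha$-best. The minimax problem is thus equivalent to $\bar\alpha$-best arm identification.

Let $k\ge2$, and fix $d$ with $\alpha_d>0$. The case $\alpha_d=0$ follows by monotonicity. Give arm 1 mean $2\alpha_d$ on objective $d$ and $Q$ elsewhere. Give all other arms mean $\mathbf 0$, and use noise $\mathcal N(\mathbf 0,I_D)$. The only correct answer is $\{1\}$. This answer becomes incorrect if objective $d$ of any other arm is raised to $4\alpha_d$.

By [16, Lemma 1], if two instances $\nu,\nu'$ have no common correct answer, the pull counts $N_a$ satisfy
$$\sum_a\mathbb E_\nu[N_a]\,\mathrm{KL}(\nu_a,\nu'_a)\ge\log\frac1{2.4\delta}.$$
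Applying this to each of the $K-1$ alternatives gives $\mathbb E[\tau]\gtrsim K\alpha_d^{-2}\log(1/\delta)$. The algorithm of [1] with scalar tolerance $\min_d\alpha_d$ matches this up to logarithms. $\square$

## D Batched Algorithms

### D.1 One batch

Run the survey with accuracy $r_0=\lambda/4$ and return $O$. Assume that the survey is accurate, so that $O\subset\mathcal S^\star_{\boldsymbol\alpha}$.

From any $a\notin O$, we can move to an arm $j$ with $\tilde{\boldsymbol\mu}_j\succ\tilde{\boldsymbol\mu}_a+\boldsymbol\alpha-2r_0\mathbf 1$. Each move increases the rank, so we reach some $i\in O$ after $n\in[1,K]$ moves. Then $\mu_i^d-\mu_a^d>n(\alpha_d-\lambda)$ for every $d$.

If $\alpha_d\ge\lambda$, the right side is nonnegative. Otherwise $\lambda\le w_d/K$, and the right side is at least $\alpha_d-w_d=-\beta_d$. Hence $O$ is a cover. $\square$

### D.2 Two batches

For a probability vector $p$ on $[n]$, write $p[i,j):=p_i+\dots+p_{j-1}$. The following lemma provides an allocation that does not require knowing $p$.

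**Lemma 6.** *For each $n\le K$, there is a random vector $(Y_1,\dots,Y_n)$, with $Y_j\ge1$ and $\mathbb EY_j\le K^{o(1)}$, that has the following property. For every probability vector $p$ on $[n]$, with probability at least $1/2$, some index $i$ satisfies*
$$p_i\ge\frac1{4K}\qquad\text{and}\qquad\min(Y_i,Y_j)\ge\frac1{p[i,j)}\quad\text{for all }j>i. \tag{5}$$

**The algorithm.** The first batch is the survey of the orthant instantiation. For each centre $b$, list $V(b)$ by increasing rank and draw $\lceil\log_2(3K/\delta)\rceil$ independent copies of the vector in Lemma 6. Let $\bar Y_j$ be the total weight of arm $j$ over all centres and copies.

The second batch estimates each arm with $\bar Y_j>0$ with accuracy $r_j:=\eta\rho/(8\sqrt{\bar Y_j})$ and risk $\delta/(3K)$. For each centre, put in $P$ an arm that the survey and the new boxes certify to be a representative, in the sense of Appendix A.2, if there is one. Return $O\cup P$.

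**Cost.** By Lemma 3, $\mathbb E\sum_j\bar Y_j\le K^{1+o(1)}\log(1/\delta)$. Since $\eta^{-2}\lesssim\log^2K$, the expected number of pulls is as stated in Theorem 3(ii).

**Correctness.** Condition on an accurate survey and fix a centre $b$. Number $V(b)$ as $1,\dots,n$ by increasing rank. Let $q_j:=q(j,\boldsymbol\theta_b)$, as in (3) with $I=[D]$. Let $F(j)$ be $\min_{j'\ge j}q_{j'}$ clipped to $[0,1]$, and let $F(n+1):=1$.

Since $\boldsymbol\mu_b\ge\boldsymbol\theta_b$, we have $F(1)=0$. Thus $p_j:=F(j+1)-F(j)$ defines a probability vector, which does not depend on the weights. Except with probability $\delta/(3K)$, some $i$ satisfies (5) with $\bar Y$ in place of $Y$. We show that accurate boxes certify this $i$.

As $p_i>0$, the suffix minimum at $i$ equals $q_i$, and $q_i\le F(i)<1$. Hence $\boldsymbol\mu_i\ge\boldsymbol\theta_b-\mathbf v$, which gives $\tilde{\boldsymbol\mu}_i\ge\tilde{\boldsymbol\mu}_b-3\mathbf v$.

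For $j>i$ we have $F(j)>0$, so $q_j\ge F(j)$. Therefore
$$q_j-q_i\ge u:=p[i,j)\ge\frac1{4K}.$$
Take an objective $d$ attaining the maximum that defines $q_j$. By (1) and (5),
$$\mu_i^d+\alpha_d-\mu_j^d\ \ge\ \alpha_d+uv_d\ \ge\ \eta\,\phi_{[D]}(u)\ \ge\ \frac{\eta\rho\sqrt u}2\ \ge\ 2(r_i+r_j).$$
Accurate boxes thus certify that $j$ does not beat $i$.

A union bound over the two batches and the centres shows that, with probability at least $1-\delta$, the survey is accurate and every centre receives a true representative. Appendix A.2 and Lemma 1 conclude the proof. $\square$

## E Technical Lemmas

### E.1 Proof of Lemma 3

Order the arms uniformly at random. Let $\mathcal C$ be the set of arms $b$ that come first in $V(b)$. Since $b\in V(b)$, we have $\mathbb P(b\in\mathcal C)=1/|V(b)|$. Thus $\sum_{b\in\mathcal C}|V(b)|$ has mean $K$, and exceeds $2K$ with probability at most $1/2$.

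Fix an arm $a$, and let $R_t$ be the set reachable from $a$ in at most $t$ steps. If the first arm of $R_{t+1}$ lies in $R_t$, it belongs to $\mathcal C$. This event has probability $x_t:=|R_t|/|R_{t+1}|$. It is independent of the relative order within $R_t$, and hence of the corresponding events for smaller $t$.

We have $\prod_{t<\ell_0}x_t\ge1/K$. By two applications of the AM–GM inequality, the probability that $a$ reaches no centre within $\ell_0$ steps is at most
$$\prod_{t<\ell_0}(1-x_t)\le\big(1-K^{-1/\ell_0}\big)^{\ell_0}\le\Big(\frac{\log K}{\ell_0}\Big)^{\ell_0}\le K^{-3}.$$
Both requirements therefore hold with probability at least $1/2-K^{-2}\ge1/4$. $\square$

### E.2 Proof of Lemma 6

**Construction.** Fix an integer $J\ge1$, and set $f:=\lceil K^{1/J}\rceil$ and $\Lambda:=\log(3J)\ge1$. Place $1,\dots,n$ in order on the leaves of a complete $f$-ary tree of depth $J$. Identify each node with its set of leaves, and give unused leaves mass zero.

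For each non-root node $x$, draw an independent uniform variable $U_x\in(0,1)$ and let $Z_x:=\min(4K,\Lambda/U_x)\ge1$. Let $W_x$ be the product of the $Z$'s along the path from the root to $x$, with $W=1$ at the root. Define
$$Y_j:=8J\sum_{x:\ j\in\mathrm{parent}(x)}W_x .$$

The sum has $Jf$ terms, and $\mathbb EZ_x\le\Lambda(1+\log4K)$. Hence
$$\mathbb EY_j\le8J^2f\,\big(\Lambda(1+\log4K)\big)^J .$$
Take $J=\lceil\sqrt{\log K/\log\log K}\rceil$ for $K\ge16$, and $J=1$ otherwise. The bound is then $\exp(O(\sqrt{\log K\log\log K}))=K^{o(1)}$.

**Good leaves.** Fix $p$. Call a leaf $i$ *good* if $p_i\ge1/(4K)$ and every non-root node $x\ni i$ satisfies
$$p(\{j\in x:j\ge i\})\ge\frac{p(x)}{4J}.$$
The leaves violating the first condition have total mass at most $1/4$. Those violating the second condition at $x$ form a suffix of $x$ with mass at most $p(x)/(4J)$. Summing over the $J$ levels shows that good leaves have mass at least $1/2$.

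Let $p'$ be $p$ conditioned on the good leaves. Then $p'\le2p$, and every node with $p'(x)>0$ has $p'(x)\ge1/(4K)$.

**Descent.** Start at the root. At a node $y$, move to any child $x$ with $p'(x)>0$ and $Z_x\ge p'(y)/p'(x)$. This ratio is at most $4K$, so the children qualify independently, with probabilities $\min(1,\Lambda p'(x)/p'(y))$. The probability that none qualifies is at most $e^{-\Lambda}=1/(3J)$.

With probability at least $2/3$, we therefore reach a good leaf $i$ such that every node $x\ni i$ satisfies
$$W_x\ge\frac1{p'(x)}\ge\frac1{2p(x)}.$$

For $j>i$, let $x$ be the highest node that contains $i$ but not $j$. Since $i$ is good, $p[i,j)\ge p(x)/(4J)$. The parent of $x$ contains both $i$ and $j$, so
$$\min(Y_i,Y_j)\ge8JW_x\ge\frac{4J}{p(x)}\ge\frac1{p[i,j)}.\qquad\square$$
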